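# Asymptotic Limits on the Number of Factors Recoverable from a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

**Summary.** In the conditional factor model for genomic data, the sample size $n$ is fixed, the number of features $m$ diverges, and each feature has its own unknown error distribution. Leek (2011) showed that the singular value decomposition recovers the factor space when there are fewer than $n$ factors. We ask how many factors any method can recover under the same error assumptions, when loadings are bounded and each feature loads on at most one factor. Let $K_n$ be the largest coefficient of $\prod_{j=1}^n(1+q+\cdots+q^j)$, so that $K_n\sim 6(n/e)^n$. With more than $K_n$ factors, no estimator is consistent for almost all factors and loading moments. This remains true when all error distributions are arbitrarily close to a single normal distribution. The bound is asymptotically sharp. For each $\epsilon>0$ and each sufficiently large $n$, up to $(1-\epsilon)K_n$ factors can be counted and estimated consistently, again for almost all factors and loading moments. The rate is $m^{-1/2}$ under additional moment conditions.

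**Key words:** Factor model; Harmonic polynomials; High-dimensional; Identifiability; Lower bound; Number of factors.

## 1. Introduction

A gene expression study measures many features on a few samples. A standard model for the resulting $m\times n$ matrix is

$$X^m=\Gamma^mG+U^m. \tag{1}$$

The $r\times n$ matrix $G$ holds the factors, the loadings $\Gamma^m$ are nonrandom, and the errors are independent with a distribution that changes from row to row. Leek (2011) proved that the row space of $G$ and its dimension can be estimated consistently as $m\to\infty$ with $n$ fixed and $r<n$. He also noted that none of the methods he considered applies when $r>n$.

The number of pathways active in a tissue need not be smaller than the number of arrays. Some restriction on $\Gamma^m$ is then necessary, since the row space of $G$ is typically all of $\mathbb R^n$. We take the most favorable sparsity restriction, that each feature loads on at most one factor. This is the model behind coexpression modules and their eigengenes (Langfelder and Horvath, 2007). An impossibility result for it applies to every larger class of loadings.

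Later fixed-$n$ theory has kept the condition $r<n$. Chen and Storey (2015) treated exponential family observations, and Fortin, Gagliardini, and Scaillet (2022) developed tests for $r$. Other literatures allow more components than coordinates, under different assumptions. Any finite union of lines is identified from noiseless data (Vidal, Ma, and Sastry, 2005). Independent component analysis allows $r>n$ by assuming independent non-Gaussian sources (Eriksson and Koivunen, 2004; Bonhomme and Robin, 2009). Allman, Matias, and Rhodes (2009) identified finite mixtures of product distributions with exponentially many components. These results do not cover model (1), where every feature brings a new loading and a new error distribution, and the two may be related arbitrarily.

We show that this model has a finite capacity, and we determine it up to a factor $1+o(1)$. It is about $6(n/e)^n$. We know of no earlier finite ceiling for this problem, and of no earlier recovery result for $r>n$ under these error assumptions. The ceiling is caused by the unknown shapes of the error distributions, and it has no counterpart for exactly normal errors with unknown variances.

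Several ideas in the proofs are borrowed. The estimating functions are variants of the harmonic polynomials of Steinberg (1964), and their use to remove incidental parameters is in the spirit of Bonhomme (2012). The lower bound uses signed mixtures of product laws, as in Kerns and Székely (2006). The recovery proof compares tangent spaces, following Chiantini and Ciliberto (2002). It also adapts the method of Laface, Massarenti, and Rischter (2020), who control secant dimensions by counting lattice points in hyperplanes.

## 2. Asymptotic Recovery of Many Factors

### 2.1 *Assumptions*

Let $n\ge2$ and $N=n(n+1)/2$. Write $g_1,\dots,g_r$ for the rows of $G$, scaled to unit length. Row $i$ of the data is $x_i=\theta_i+u_i$, where $\theta_i=\sum_k\gamma_{ik}g_k$. We assume the following.

1. The $u_{ij}$ are mutually independent. The entries of row $i$ have a common distribution $F_i$ with mean zero and $0<\mathrm E(u_{ij}^4)\le B$.
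2. The $\gamma_{ik}$ are bounded, and each row of $\Gamma^m$ has at most one nonzero entry.
3. For $1\le d\le N$, the loading moments $w^m_{kd}=m^{-1}\sum_{i\le m}\gamma_{ik}^d$ converge to limits $w_{kd}$, with $w_{k2}>0$.

Assumption 1 is the error model of Leek (2011). Assumptions 2 and 3 imply his requirement that $m^{-1}\Gamma^{mT}\Gamma^m$ have a positive definite limit. Factor matrices are always compared up to the order and signs of their rows.

We call $r$ *recoverable from $n$ samples* if there are an estimator $\widehat G$, which may depend on $r$, and a Lebesgue null set $\mathcal N\subset(S^{n-1})^r\times\mathbb R^{r\times N}$, such that $\widehat G\to_P G$ whenever assumptions 1–3 hold and $(G,w)\notin\mathcal N$. The attainable values of $w$ form a convex set with nonempty interior, so the exception is small. No exception is allowed for the error distributions.

Define $h_d$ and $K_n$ by

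$$\sum_{d=0}^N h_dq^d=\prod_{j=1}^n(1+q+\cdots+q^j),\qquad K_n=\max_d h_d .$$

Thus $h_d$ counts the permutations of $n+1$ objects with $d$ inversions. The sequence is symmetric and log-concave, so its maximum is attained at $d_0=\lfloor N/2\rfloor$.

### 2.2 *The Largest Recoverable Number of Factors*

**THEOREM 1:** *Consider model (1) under assumptions 1–3.*

*(a) For every $n\ge2$, no $r>K_n$ is recoverable from $n$ samples.*

*(b) For every $\epsilon>0$ and all sufficiently large $n$, every $r\le(1-\epsilon)K_n$ is recoverable from $n$ samples.*

*Moreover, $K_n\sim6(n/e)^n$ as $n\to\infty$.*

All proofs are in Appendix A. The reason for part (a) is that $K_n$ factors can conceal further factors completely. For a law $\Pi$ on pairs $(\theta,F)$, let $P[\Pi]$ be the law of $\theta+u$, where $(\theta,F)\sim\Pi$ and, given this pair, the entries of $u$ are independent with distribution $F$.

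**THEOREM 2:** *Let $r\ge K_n$. The following holds for almost every $G$. Let $0<\delta<1$. Let $\mu$ be a probability law with bounded support in $\bigcup_k\mathbb Rg_k$, having at least $N+1$ nonzero support points on each line. Let $\nu$ be any probability law with bounded support in $\mathbb R^n$. Then there is a $\sigma>0$ such that, for all sufficiently small $\tau>0$, there are laws $\Pi_0$ and $\Pi_1$ with these properties.*

*(i) Under $\Pi_1$, the law of $\theta$ is $(1-\tau)\mu+\tau\nu$. Under $\Pi_0$, it lies between $(1-\delta)\mu$ and $(1+\delta)\mu$.*

*(ii) All error distributions have mean zero and uniformly bounded fourth moments, and are within total variation distance $\delta$ of the normal law with mean zero and variance $\sigma^2$.*

*(iii) $P[\Pi_0]=P[\Pi_1]$.*

The added signal affects a fixed positive fraction of the features, yet the two data distributions agree exactly for every $m$.

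**COROLLARY 1:** *Let $r\ge K_n$. For almost every $G$, and every $G^+$ obtained by appending factors along new lines, no estimator of the number of factors is consistent under all models that satisfy assumptions 1–3 and have factor matrix $G$ or $G^+$.*

### 2.3 *Consistent Estimation of $G$ and $r$*

Let $H$ be the space of real polynomials $f$ on $\mathbb R^n$ satisfying

$$\sum_{j=1}^n\partial_j^{\,a}f=0\qquad\text{for all }a\ge2,$$

and let $H_d$ be its homogeneous part of degree $d$. Examples are $x_1x_2$ and $x_1^2-x_2^2$. We will show that $\dim H_d=h_d$, and that $\mathrm Ef(x_i)=f(\theta_i)$ for $f\in H$ whenever the errors have enough moments.

Let $v_d(x)\in\mathbb R^{h_d}$ list a basis of $H_d$, and put

$$\Psi(G,w)=\Big(\sum_k w_{kd}\,v_d(g_k)\Big)_{d=1}^N .$$

By assumption 2, the average of $(v_d(\theta_i))_{d=1}^N$ over the features is $\Psi(G,w^m)$. Each factor contributes one unknown coefficient in each degree. Once $r$ reaches $\max_dh_d$, these coefficients can fit any value of $\Psi$, which explains the threshold.

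Assumption 1 does not make all polynomials in $H$ integrable. Lemma 2 replaces each $f\in H$ by a bounded function $f_t$ with bias $O(t)$. Let $\widehat Y$ be the average of $(v_d(x_i))_{d=1}^N$ after this replacement, with $t=m^{-1/(2N+2)}$. Define

$$L_k=\inf\|\widehat Y-\Psi(G',w')\|,\qquad \hat r=\min\{k:L_k\le m^{-\eta}\}.$$

The infimum is over all $G'$ with $k$ unit rows and all real $w'$. Let $(\widehat G,\hat w)$ attain $L_{\hat r}$ to within $1/m$. This procedure does not use $r$, $B$, or a bound on the loadings.

For $1\le d\le N$, set

$$s_d=\max\left[0,\ \min\left\{\left\lceil\frac{h_d/2-K_{n-1}}{n}\right\rceil,\ \left\lfloor\frac{h_d-r}{n-1}\right\rfloor\right\}\right].$$

**THEOREM 3:** *Suppose that $n\ge5$ and*

$$r\le K_n-n,\qquad r\le\sum_{d\ne d_0}s_d. \tag{2}$$

*For $(G,w)$ outside a null set, the following statements hold under assumptions 1–3.*

*(a) If $0<\eta<1/(2N+2)$, then almost surely $\hat r=r$ for all large $m$ and $\widehat G\to G$.*

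*(b) Suppose also that $\sup_i\mathrm E(u_{ij}^{2N})<\infty$. Form $\widehat Y$ from the polynomials themselves and take $0<\eta<1/2$. Then $\Pr(\hat r=r)\to1$ and $\widehat G-G=O_P(m^{-1/2})$.*

Over a smaller range, the factors can be counted by thresholding singular values, with no exceptional loadings. Let $n\ge4$ and $n'=\lfloor n/2\rfloor$, and let $x'$ and $x''$ be disjoint blocks of $n'$ coordinates of $x$. Let $v$ be the vector $v_d$ for $n'$ variables, with $d=\lfloor n'(n'+1)/4\rfloor$. The entries of $v(x')v(x'')^T$ belong to $H$. Let $W^m$ be the average over the features of their bounded replacements.

**PROPOSITION 1:** *Let $n\ge4$, $r\le K_{\lfloor n/2\rfloor}$, and $0<\eta<1/(2N+2)$. For almost every $G$, and all loadings and errors satisfying assumptions 1–3, almost surely exactly $r$ singular values of $W^m$ exceed $m^{-\eta}$ for all large $m$.*

## 3. Numerical Illustration

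**Table 1.** *The largest $r$ covered by Leek (2011) for unrestricted loadings, and the ceiling $K_n$ for one factor per feature.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $n-1$ | 1 | 2 | 3 | 4 | 5 | 9 |
| $K_n$ | 2 | 6 | 22 | 101 | 573 | 2,409,581 |

Condition (2) is informative even for small $n$. When $n=5$, we have $d_0=7$ and

$$(h_0,\dots,h_{15})=(1,5,14,29,49,71,90,101,101,90,71,49,29,14,5,1).$$

For $r=24$, the values of $s_d$ at $d=4,5,6,8,9,10,11$ are $1,3,5,6,5,3,1$, which sum to 24. So 24 factors are recoverable from five samples, and 102 are not. With twelve samples, as in the microarray example of Leek (2011), Proposition 1 counts up to 573 generic factors. These are statements about the limit $m\to\infty$, and we make no claim about accuracy at realistic values of $m$.

## 4. Discussion

With one factor per feature and the error model of Leek (2011), the number of recoverable factors grows factorially with the sample size, and it is finite for each sample size.

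Theorem 2 fails at $\delta=0$. To see this for $n\ge3$, suppose that every error law is normal, with variances that are bounded but otherwise arbitrary. Then $\mathrm Ef(\theta+u)=f(\theta)$ for every polynomial with zero Laplacian. Two compactly supported laws of $\theta$ that agree on these polynomials have the same Newtonian potential outside a ball. If both live on finitely many lines, analytic continuation makes the potentials equal almost everywhere, so the laws coincide. Exact normality therefore identifies any number of factors, while arbitrarily small departures from it impose the ceiling $K_n$.

We have not determined the exact threshold for each $n$. The estimator of Theorem 3 also requires a global minimization, and we do not know whether an efficient algorithm reaches the same range.

## Appendix A. Proofs

### A.1 *Estimating Functions*

Let $R=\mathbb R[y_1,\dots,y_n]$ and $p_a=\sum_jy_j^a$, and let $I$ be the ideal generated by all $p_a$ with $a\ge2$. Under the pairing $\langle Q,f\rangle=\{Q(\partial)f\}(0)$, we have $H=I^\perp$ and $\langle e^{\theta\cdot y},f\rangle=f(\theta)$. Let

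$$\mathcal B_d=\Big\{\alpha\in\mathbb Z^n:\ 0\le\alpha_j\le j,\ \sum_j\alpha_j=d\Big\},$$

so that $|\mathcal B_d|=h_d$.

**LEMMA 1:** *(a) The ring $R/I$ is a complete intersection with top degree $N$, and $\dim H_d=h_d$.*

*(b) In suitable linear coordinates and a suitable monomial order, the least monomial of every nonzero $f\in H_d$ has its exponent in $\mathcal B_d$.*

*(c) If the entries of $u$ are independent and identically distributed, with mean zero and $N$ finite moments, then $\mathrm Ef(\theta+u)=f(\theta)$ for all $f\in H$.*

*Proof.* (a) Put $J=(p_2,\dots,p_{n+1})$. By Newton's identities, the elementary symmetric polynomials satisfy $e_a\equiv p_1^a/a!\pmod J$ for $a\le n+1$. Since $e_{n+1}=0$, we get $p_1^{n+1}\in J$. For $a>n+1$, the polynomial $p_a$ is weighted homogeneous in $p_1,\dots,p_n$, so modulo $J$ it is a multiple of $p_1^a$. Hence $I=J$.

A common complex zero of $I$ is a zero of $p_1,\dots,p_n$, and so is the origin. The $n$ generators of $J$ therefore form a regular sequence, and the Hilbert series of $R/I$ is $\prod_{a=2}^{n+1}(1-q^a)/(1-q)$.

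(b) Modulo $(p_1,\dots,p_n)$, we have $\prod_{l>j}(1-ty_l)^{-1}\equiv\prod_{l\le j}(1-ty_l)$. Comparing coefficients of $t^{j+1}$ shows that the sum of all monomials of degree $j+1$ in $y_{j+1},\dots,y_n$ lies in $I+(p_1)$.

Use the coordinates $z_j=y_{j+1}$ for $j<n$ and $z_n=p_1$, with the graded reverse lexicographic order $z_1>\cdots>z_n$. Then $I$ contains a homogeneous polynomial with greatest monomial $z_j^{j+1}$ for each $j<n$. It also contains $z_n^{n+1}$.

Write $f$ in the dual coordinates and let $\alpha$ be its least exponent. If $\alpha\notin\mathcal B_d$, some homogeneous $Q\in I$ has greatest exponent $\alpha$. This is the only exponent shared by $Q$ and $f$, so $\langle Q,f\rangle\ne0$, a contradiction.

(c) If $\kappa_a$ are the cumulants of the errors, then $\mathrm Ef(\theta+u)=\exp\{\sum_{a=2}^N\kappa_ap_a(\partial)/a!\}f(\theta)=f(\theta)$. ∎

**LEMMA 2:** *For $f\in H$ and $0<t\le1$, there is a function $f_t$, depending only on $f$ and $t$, such that under assumptions 1 and 2*

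$$\sup_x|f_t(x)|\le Ct^{-N},\qquad \sup_i|\mathrm Ef_t(x_i)-f(\theta_i)|\le Ct,$$

*with $C$ independent of $t$.*

*Proof.* Let $V=\prod_{j<l}(y_l-y_j)$, and define

$$TQ=V^{-1}\sum_{\pi}\operatorname{sgn}(\pi)\,Q(y_{\pi(1)},\dots,y_{\pi(n)}).$$

The operator $T$ preserves polynomials and entire functions, and it commutes with multiplication by symmetric functions. Let $\lambda(Q)$ be the coefficient of $y_1\cdots y_n$ in $TQ$. Then $\lambda$ depends only on the terms of degree $N$. It vanishes on $I$, because each monomial of $p_aTQ$ contains a square when $a\ge2$. Also $\lambda(Vy_1\cdots y_n)=n!$.

In a finite-dimensional graded complete intersection, multiplication into the one-dimensional top degree is a perfect pairing (Eisenbud, 1995, Chapter 21). So there is a polynomial $b$ with $\langle Q,f\rangle=\lambda(bQ)$ for all $Q$.

Put $Q_x(\xi)=\{T(be^{x\cdot y})\}(\mathrm i\xi)$, which is entire in $(x,\xi)$. Then $f(\theta)=\mathrm i^{-n}\partial_1\cdots\partial_nQ_\theta(0)$. If $\phi$ is the characteristic function of $F_i$, then for real $\xi$ with distinct coordinates,

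$$\mathrm EQ_{x_i}(\xi)=Q_{\theta_i}(\xi)\prod_j\phi(\xi_j). \tag{3}$$

Let $f_t(x)$ be the real part of $(\mathrm it)^{-n}$ times the $n$-fold mixed difference of $Q_x$ over the corners of the box $\prod_j[(2j-1)t,\,2jt]$. On this box $|V|\ge t^{n(n-1)/2}$, which gives the first bound.

The expectation of $f_t(x_i)$ is the real part of the average, over the box, of $\mathrm i^{-n}\partial_1\cdots\partial_n$ applied to the right side of (3). On the box, $\phi(\xi_j)=1+O(t^2)$ and $\phi'(\xi_j)=O(t)$ uniformly in $i$, since $\phi'(0)=0$ and $|\phi''|\le B^{1/2}$. The $\theta_i$ are bounded, so the second bound follows. ∎

Take $t=m^{-1/(2N+2)}$, so that $t^{-N}m^{-1/2}=t$. Hoeffding's inequality and the Borel–Cantelli lemma give

$$\frac1m\sum_{i\le m}\{f_t(x_i)-f(\theta_i)\}=O\big(t\sqrt{\log m}\big)\quad\text{almost surely.} \tag{4}$$

**LEMMA 3:** *Let $1\le d\le N$, $r\le h_d$, and $0\le s\le\min(r,s_d)$. For almost every $G$, the vectors*

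$$\partial_jv_d(g_k)\quad(k\le s,\ j\le n),\qquad v_d(g_k)\quad(s<k\le r)$$

*are linearly independent.*

*Proof.* We first show that a hyperplane $c\cdot\alpha=0$ contains at most $h_d/2+K_{n-1}$ points of $\mathcal B_d$. If $c$ is a constant vector, it contains none. Otherwise $c_j\ne c_n$ for some $j<n$. Partition $\mathcal B_d$ into classes by fixing all coordinates except $\alpha_j$ and $\alpha_n$. Each class meets the hyperplane at most once. A class is a singleton only if $(\alpha_j,\alpha_n)$ is $(0,0)$ or $(j,n)$, so there are at most $2K_{n-1}$ singletons. There are therefore at most $h_d/2+K_{n-1}$ classes.

A subspace $W\subset H_d$ has exactly $\dim W$ distinct least exponents. If $\dim W>h_d/2+K_{n-1}$, then by Lemma 1(b) it contains $f_1,\dots,f_n$ with linearly independent least exponents. In the coordinates of that lemma, the least term of $\det(x_j\partial_jf_l)$ has as its coefficient a nonzero multiple of the determinant of these exponents. So at some point $g\neq0$, the map $f\mapsto\nabla f(g)$ sends $W$ onto $\mathbb R^n$. By homogeneity we may take $\|g\|=1$.

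Start from $W=H_d$, choose such a point, and replace $W$ by the kernel. The first term in the definition of $s_d$ allows $s$ such steps. The second ensures that the remaining dimension $h_d-sn$ is at least $r-s$. Choose $r-s$ further points so that vanishing at each lowers the dimension by one.

This proves independence for one $G$. A nonzero minor is analytic on the connected manifold $(S^{n-1})^r$, so it is nonzero almost everywhere. ∎

### A.2 *The Lower Bound*

Let $r\ge K_n$. By Lemma 3 with $s=0$, applied to $h_d$ of the rows, almost every $G$ has distinct lines and satisfies

$$\operatorname{span}\{v_d(g_k):k\le r\}=\mathbb R^{h_d},\qquad 1\le d\le N. \tag{5}$$

Fix such a $G$ and put $\ell_k=g_k\cdot y$. Let $\mu_k$ be the restriction of $\mu$ to $\mathbb Rg_k\setminus\{0\}$, regarded as a measure in the coordinate $\gamma$. Its moment matrix of order $N+1$ is nonsingular. So there are polynomials $P_{kd}$ with $\int\gamma^eP_{kd}\,d\mu_k=d!\,1\{e=d\}$ for $0\le d,e\le N$. Then

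$$E_{kd}(y):=\int e^{\gamma\ell_k}P_{kd}(\gamma)\,\mu_k(d\gamma)=\ell_k^d+(\text{terms of degree}>N).$$

For a real power series, write $\|Q\|_\varepsilon=\sum_\alpha|Q_\alpha|\varepsilon^{|\alpha|}$. Let $\mathcal S_\varepsilon$ be the set of symmetric series of finite norm in which no variable ever has exponent exactly one. This is a Banach algebra, and it contains $p_a$ for all $a\ge2$.

**LEMMA 4:** *There is an $\varepsilon>0$ such that every entire series $Q$ can be written as $\sum_{k,d}S_{kd}E_{kd}$ with $S_{kd}\in\mathcal S_\varepsilon$.*

*Proof.* For $f\in H_d$ we have $\langle\ell_k^d,f\rangle=d!f(g_k)$. So (5) gives $R_d=\operatorname{span}_k\{\ell_k^d\}+I_d$ for $d\le N$, while $R_d=I_d$ for $d>N$. By induction on $e$, every monomial of degree $e$ has the form $\sum_{k,\,d\le N}S_{kd}\ell_k^d$. Here $S_{kd}$ is a polynomial in $p_2,\dots,p_{n+1}$ that is homogeneous of degree $e-d$ in $y$.

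These representations can be chosen with $\sum\|S_{kd}\|_1\le C^{e+1}$. Indeed, each of the finitely many monomials of degree $N+1$ equals $\sum_{a=2}^{n+1}p_aQ_a$, with $Q_a$ homogeneous and $\sum_a\|Q_a\|_1\le C_0$. Any monomial of higher degree is a multiple of one of them. Since $\|p_a\|_1=n$, its representation has norm at most $nC_0$ times the largest norm needed in lower degrees.

Summing over monomials, every entire series equals $\sum S_{kd}\ell_k^d$, with coefficients that belong to $\mathcal S_\varepsilon$ for every $\varepsilon$. Apply this to each $E_{kd}-\ell_k^d$. In vector form, we obtain

$$(E_{kd})=(\mathrm{Id}+A)(\ell_k^d).$$

The entries of the matrix $A$ have no constant terms, because the remainders begin in degree above $N$. Their norms therefore tend to zero with $\varepsilon$. For small $\varepsilon$, the Neumann series inverts $\mathrm{Id}+A$ over $\mathcal S_\varepsilon$. This expresses each $\ell_k^d$, and hence each entire series, in the required form. ∎

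**LEMMA 5:** *Let $0<\delta<1$. Every $S\in\mathcal S_\varepsilon$ has an expansion*

$$S=\sum_{l\ge1}b_l\prod_{j=1}^n\{1+\psi_l(y_j)\},\qquad\sum_l|b_l|<\infty,$$

*where each $\psi_l(t)$ is a polynomial divisible by $t^2$ and $\|\psi_l\|_\varepsilon\le\delta$.*

*Proof.* Write $S=\sum_\alpha S_\alpha\operatorname{Sym}(y^\alpha)$, where Sym averages over permutations of the variables. Suppose the nonzero entries of $\alpha$ are $a_1,\dots,a_k\ge2$. For $c\in[0,1]^k$, let

$$\psi_c(t)=\frac\delta n\sum_{l=1}^kc_l(t/\varepsilon)^{a_l}.$$

The product $\prod_j\{1+\psi_c(y_j)\}$ is a polynomial of degree at most $n$ in $c$. Its coefficient of $c_1\cdots c_k$ is

$$(\delta/n)^k\,\varepsilon^{-|\alpha|}\,\frac{n!}{(n-k)!}\operatorname{Sym}(y^\alpha).$$

By Lagrange interpolation, this coefficient is a fixed linear combination of the values of the product on the grid $\{0,1/n,\dots,1\}^k$. Thus $\operatorname{Sym}(y^\alpha)$ has an expansion of the required kind, with total absolute weight at most $C(n,\delta)\varepsilon^{|\alpha|}$. Now sum over $\alpha$. ∎

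**LEMMA 6:** *Given $\varepsilon,\delta>0$, there are $\sigma>0$ and an even density $\omega$ with finite fourth moment such that $|\omega^{(a)}|\le\varepsilon^a\omega$ for all $a\ge0$, and $\omega$ is within $L^1$ distance $\delta$ of the centered normal density with variance $\sigma^2$.*

*Proof.* Let $\kappa$ be an even Schwartz density with compactly supported Fourier transform. Let $\chi$ be a Schwartz function whose Fourier transform equals one on that support. Then $\kappa^{(a)}=\kappa*(\chi')^{*a}$.

Let $\zeta$ be the density proportional to $(1+x^2)^{-3}$. Since $\zeta(x-z)\le8(1+z^2)^3\zeta(x)$, we have $|\chi'|*\zeta\le C\zeta$. Hence $|(\kappa*\zeta)^{(a)}|\le C^a(\kappa*\zeta)$ for all $a$.

A bound of this form survives rescaling and convolution with a density. Shrink $\kappa*\zeta$ until its convolution with the standard normal density is within $\delta$ of that density. Dilating this convolution by $\sigma$ divides its constant $C$ by $\sigma$, so a large $\sigma$ suffices. ∎

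*Proof of Theorem 2.* Take $\varepsilon$ from Lemma 4 and $\omega$ from Lemma 6. For $\psi$ as in Lemma 5, put $\omega_\psi=\omega+\psi(-d/dx)\omega$. Then $|\omega_\psi-\omega|\le\delta\omega$. Derivatives of $\omega$ of order at least two have zero integral and zero first moment. So $\omega_\psi$ is the density of a distribution $F_\psi$ satisfying (ii). In particular, $F_0$ has density $\omega$.

Consider the linear map

$$Q\longmapsto\sum_\alpha Q_\alpha(-\partial)^\alpha\prod_j\omega(x_j).$$

It is bounded from the norm $\|\cdot\|_\varepsilon$ to $L^1(\mathbb R^n)$. By Taylor's theorem and the derivative bounds, it sends $e^{\theta\cdot y}\prod_j\{1+\psi(y_j)\}$ to $\prod_j\omega_\psi(x_j-\theta_j)$.

Apply Lemma 4 to $Q=\int e^{\theta\cdot y}\nu(d\theta)$, expand each $S_{kd}$ by Lemma 5, and apply this map. All sums and integrals converge absolutely in norm. Extending $P[\cdot]$ linearly, we obtain a finite signed measure $\rho$ on pairs $(\theta,F_\psi)$ with

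$$P[\rho]=P[\nu\otimes\delta_{F_0}]. \tag{6}$$

Here a subscripted $\delta$ denotes a point mass. The polynomials $P_{kd}$ are bounded on the supports of the $\mu_k$, so the $\theta$-marginal of $|\rho|$ is at most $C\mu$ for some $C$. By (6), $\rho$ has total mass one.

Write $\rho=\rho^+-\rho^-$, and let a bar denote the $\theta$-marginal. For $\tau\le\delta/(1+C)$, the measure

$$\Lambda=\{(1-\tau)\mu-\tau\bar\rho^-\}\otimes\delta_{F_0}$$

is nonnegative. Define

$$\Pi_1=\Lambda+\tau\rho^-+\tau\,\nu\otimes\delta_{F_0},\qquad \Pi_0=\Lambda+\tau\rho^+ .$$

These are probability laws, and (6) gives (iii). Their $\theta$-marginals are $(1-\tau)\mu+\tau\nu$ and $(1-\tau)\mu+\tau\bar\rho$, which gives (i). ∎

*Proof of Corollary 1.* In Theorem 2, let $\nu$ be uniform on the appended rows. Draw the pairs $(\theta_i,F_i)$ independently from $\Pi_0$, or independently from $\Pi_1$. By the strong law, almost every realized sequence satisfies assumptions 1–3, with factor matrix $G$ or $G^+$, respectively.

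An estimator that is consistent for each fixed sequence is also consistent after averaging over sequences, by dominated convergence. But the two averaged distributions of $X^m$ are equal for every $m$, so the estimator cannot have two different limits. ∎

*Proof of Theorem 1(a).* Suppose that some $r>K_n$ is recoverable, with exceptional set $\mathcal N$. We construct two indistinguishable models that both avoid $\mathcal N$.

By Fubini's theorem, we can choose $g_1,\dots,g_{r-1}$ satisfying (5), and two further unit vectors $g$ and $g'$, with these properties. All $r+1$ lines are distinct. The sections of $\mathcal N$ at $G=(g_1,\dots,g_{r-1},g)$ and at $G'=(g_1,\dots,g_{r-1},g')$ are null.

Fix a law $\mu$ on the first $r-1$ lines as in Theorem 2. For $l=1,\dots,N$, let $\rho_l$ and $\rho_l'$ be given by (6) with $\nu=\delta_{lg}$ and $\nu=\delta_{lg'}$. The nonnegative measures

$$\Omega_l=\delta_{(lg,F_0)}+\rho_l^-+(\rho_l')^+,\qquad \Omega_l'=\delta_{(lg',F_0)}+(\rho_l')^-+\rho_l^+$$

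satisfy $P[\Omega_l]=P[\rho_l^++(\rho_l')^+]=P[\Omega_l']$. For an $r\times N$ array $a$ of small positive numbers, let

$$\Pi_a=\sum_la_{rl}\Omega_l+\sum_{k<r}\sum_la_{kl}\,\delta_{(lg_k,F_0)}+c\,\delta_{(0,F_0)},$$

with $c$ chosen to make the total mass one. Define $\Pi_a'$ in the same way from the $\Omega_l'$. Then $P[\Pi_a]=P[\Pi_a']$.

The loading moments $w(a)$ and $w'(a)$ of these two laws are linear in $a$. Both maps are block triangular, and each diagonal block is the invertible matrix $(l^d)_{d,l=1}^N$. So for almost every $a$, neither $(G,w(a))$ nor $(G',w'(a))$ lies in $\mathcal N$. The averaging argument of Corollary 1 now forces $\widehat G$ to converge to both $G$ and $G'$ under the same distribution, a contradiction. ∎

### A.3 *Recovery*

Assume $n\ge5$ and condition (2) in Lemmas 7 and 8.

**LEMMA 7:** *For almost every $G$, the following holds. If $g$ is a unit vector and $v_{d_0}(g)$ is a nonzero element of $\operatorname{span}_k\{v_{d_0}(g_k)\}$, then $g=\pm g_k$ for some $k$.*

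*Proof.* We use the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible complex variety $\mathcal X\subset\mathbb P^M$ lies in no hyperplane and $r\le M-\dim\mathcal X$, then the span of $r$ general points of $\mathcal X$ meets $\mathcal X$ only in those points.

Apply it to the closure of the image of $v_{d_0}$ in $\mathbb P^{K_n-1}$, which has dimension at most $n-1$. The hypothesis follows from $r\le K_n-n$. Proper complex algebraic subsets meet real space in null sets. So for almost every $G$, any $g$ as in the statement satisfies $v_{d_0}(g)=c\,v_{d_0}(g_k)$ for some $k$ and some $c\ne0$.

For $n\ge5$ we have $d_0-1\le(n-1)(n-2)/2$. Given $j\ne l$, Lemma 1 for $n-2$ variables therefore provides a nonzero $f\in H_{d_0-1}$ that involves neither $x_j$ nor $x_l$. Both $x_jf$ and $x_lf$ lie in $H_{d_0}$. They are nonzero at almost every $g_k$, and hence also at $g$. Their ratio shows that $x_j/x_l$ takes the same value at $g$ and $g_k$. This holds for all $j\ne l$, so $g=\pm g_k$. ∎

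Let $D=\{1\le d\le N:h_d\ge r\}$ and $\mathcal M=(S^{n-1})^r\times\mathbb R^{r\times D}$. Let $\Psi_D$ be the map on $\mathcal M$ formed by the blocks of $\Psi$ with $d\in D$. Points of $\mathcal M$ are *equivalent* if they differ by relabeling factors or by replacing $(g_k,w_{kd})$ with $(-g_k,(-1)^dw_{kd})$.

**LEMMA 8:** *At almost every $(G,w)\in\mathcal M$, the derivative of $\Psi_D$ is injective, and every sequence in $\mathcal M$ whose images tend to $\Psi_D(G,w)$ converges to $(G,w)$ up to equivalence.*

*Proof.* We use these facts about semialgebraic sets and maps (van den Dries, 1998).

- Projections of semialgebraic sets are semialgebraic, and a semialgebraic subset of $\mathcal M$ is null unless it has interior points.
- A semialgebraic family of nonempty sets has a semialgebraic selection, which is continuously differentiable on a dense open set.
- Semialgebraic maps do not increase dimension, and injective ones preserve it.
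- For a nonempty semialgebraic set $Z$, the set $\overline Z\setminus Z$ has smaller dimension than $Z$.

*Step 1: the derivative.* Let $D'=D\setminus\{d_0\}$. Consider the linear system

$$\sum_k\big\{\dot w_{kd}\,v_d(g_k)+w_{kd}(\dot g_k\cdot\nabla)v_d(g_k)\big\}=0\quad(d\in D'),\qquad \dot g_k\cdot g_k=0\quad(k\le r). \tag{7}$$

Since $s_d=0$ outside $D$, condition (2) lets us partition the factors into sets $J_d$, $d\in D'$, with $|J_d|\le s_d$. Take $w_{kd}=1\{k\in J_d\}$.

Euler's identity gives $(g\cdot\nabla)v_d(g)=d\,v_d(g)$. So for almost every $G$, Lemma 3 turns equation $d$ of (7) into $\dot w_{kd}=0$ for $k\notin J_d$, and $\dot w_{kd}g_k/d+\dot g_k=0$ for $k\in J_d$. By orthogonality, (7) has only the zero solution. A nonzero minor is analytic, so the same is true at almost every point of $\mathcal M$.

Let $\mathcal M^\circ$ be the set of full measure on which (7) has only the zero solution, the $v_{d_0}(g_k)$ are independent, and Lemma 7 applies. The derivative of $\Psi_D$ is injective on $\mathcal M^\circ$.

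*Step 2: uniqueness.* Let $Z$ be the set of $(G,w)$ for which $\Psi_D(G,w)=\Psi_D(G',w')$ for some $(G',w')$ whose factor matrix differs from $G$ by more than order and signs. Suppose this semialgebraic set is not null. Then on some open set, $(G',w')$ can be chosen as a differentiable function of $(G,w)$. Pick a point of $\mathcal M^\circ$ in that open set.

By the chain rule, the range of the derivative at $(G,w)$ is contained in the range at $(G',w')$. The first range has dimension $\dim\mathcal M$. So the two ranges are equal, and the derivative at $(G',w')$ is also injective.

Consider the $r$ vectors that have $v_{d_0}(g_l')$ in block $d_0$ and zeros elsewhere. They are the derivatives with respect to the $w'_{ld_0}$, so they are independent and lie in the range at $(G,w)$. A tangent vector at $(G,w)$ that maps to one of them satisfies (7), and so has all $\dot g_k=0$. Hence

$$v_{d_0}(g_l')\in\operatorname{span}_k\{v_{d_0}(g_k)\}.$$

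By Lemma 7, each $g_l'$ equals some $\pm g_k$. Independence makes this matching a bijection, a contradiction. So $Z$ is null.

On $\mathcal M^\circ$, the $v_d(g_k)$ are independent for every $d\in D$, so $G$ and $\Psi_D(G,w)$ determine $w$. Each point of $\mathcal M^\circ\setminus Z$ is therefore determined by its image, up to equivalence.

*Step 3: unbounded sequences.* The set

$$\mathcal G=\Big\{\Big(G,\frac{w}{1+\|w\|},\Psi_D(G,w)\Big):(G,w)\in\mathcal M\Big\}$$

is semialgebraic of dimension $\dim\mathcal M$. Let $\mathcal Y$ be the projection of $\overline{\mathcal G}\setminus\mathcal G$ onto its last component. Then $\dim\mathcal Y<\dim\mathcal M$, and $\mathcal Y$ contains every finite limit of $\Psi_D$ along a sequence with $\|w\|\to\infty$.

The map $\Psi_D$ is injective near each point of $\mathcal M^\circ$. So $\Psi_D^{-1}(\mathcal Y)$ has no interior and is null. Outside this set, every sequence in the statement is bounded. By Step 2, almost everywhere all its limit points are equivalent to $(G,w)$. ∎

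*Proof of Theorem 3.* Exclude the null set in Lemma 8, and put $e_m=\|\widehat Y-\Psi(G,w^m)\|$. In part (a), equation (4) gives $L_r\le e_m=o(m^{-\eta})$ almost surely.

The point $\Psi(G,w)$ is at positive distance from the values of $\Psi$ attainable with fewer than $r$ rows. Otherwise we could pad an approximating sequence to $r$ rows, using zero weights and a fixed unit vector different from every $\pm g_k$, and contradict Lemma 8. Since $\widehat Y\to\Psi(G,w)$, it follows that $\hat r=r$ for all large $m$. On this event,

$$\|\Psi(\widehat G,\hat w)-\Psi(G,w^m)\|\le2e_m+1/m. \tag{8}$$

Lemma 8 now gives $\widehat G\to G$.

In part (b), Lemma 1(c) and Chebyshev's inequality give $e_m=O_P(m^{-1/2})$. The same argument shows that $\Pr(\hat r=r)\to1$. It also shows that, in the coordinates of $\mathcal M$ and up to equivalence, $(\widehat G,\hat w)$ converges in probability to $(G,w)$, which is also the limit of $(G,w^m)$. An injective derivative makes $\Psi_D$ bi-Lipschitz near this point, so (8) gives the rate. ∎

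*Proof of Theorem 1(b) and the formula for $K_n$.* The numbers $h_d/(n+1)!$ form the distribution of a sum of independent uniform variables on $\{0,\dots,j\}$, $j=1,\dots,n$. This sum has mean $N/2$ and variance $\beta_n^2=n(n+1)(2n+7)/72$, and it is asymptotically normal by Lindeberg's theorem. For log-concave distributions on consecutive integers with diverging variance, asymptotic normality implies the uniform local limit theorem (Bender, 1973). Thus

$$\sup_d\left|\frac{\sqrt{2\pi}\,\beta_nh_d}{(n+1)!}-\exp\left\{-\frac{(d-N/2)^2}{2\beta_n^2}\right\}\right|\to0 .$$

By Stirling's formula, $K_n\sim(n+1)!/(\sqrt{2\pi}\beta_n)\sim6(n/e)^n$. In particular, $K_{n-1}/K_n\to0$.

We may assume $\epsilon<1/2$. Let $r\le(1-\epsilon)K_n$. For large $n$, at least $c_\epsilon n^{3/2}$ degrees $d\ne d_0$ have $h_d\ge(1-\epsilon/2)K_n$, where $c_\epsilon>0$. Each of them has $s_d\ge\epsilon K_n/(3n)$. So $\sum_{d\ne d_0}s_d\ge c_\epsilon\epsilon n^{1/2}K_n/3$, which exceeds $r$ for large $n$. Also $r\le K_n-n$ for large $n$. Condition (2) holds, and Theorem 3 applies. ∎

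*Proof of Proposition 1.* By (4), almost surely

$$W^m=\sum_{k=1}^rw^m_{k,2d}\,v(g_k')v(g_k'')^T+o(m^{-\eta}),$$

where $g_k'$ and $g_k''$ are the two blocks of $g_k$. The sum has rank at most $r$. By Lemma 3 with $s=0$ in $n'$ variables, both families $\{v(g_k')\}$ and $\{v(g_k'')\}$ are independent for almost every $G$. Jensen's inequality gives $w_{k,2d}\ge w_{k2}^d>0$, so the sum converges to a matrix of rank exactly $r$. Weyl's inequality for singular values completes the proof. ∎
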